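\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{asm}{Assumption 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title[The gap to the power envelope]{The worst-case gap to the one-sided
power envelope after optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests conducted after a sequential experiment are commonly judged against a
power envelope, which is computed separately at each alternative. We determine
how far the best single test can fall below it. We consider one-sided tests of
a scalar parameter, at a level $\alpha\le1/3$, in the Gaussian limit experiment
of Adusumilli (2023). The supremum of the unavoidable power loss over bounded
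stopping rules is the root $D\in(0,1)$ of $De^{1-D}=1-\alpha$. At the 5\% level
this is 71 percentage points. After every such rule, an explicit randomized
test based on the sample mean is within $D$ of the envelope at all
alternatives. Conversely, the classical repeated significance design forces a
loss approaching $D$ as its boundary rises, provided its null crossing
probability is at least $1-D$. If the largest and smallest possible sample
sizes differ by a factor of at most $R$, the worst-case loss is
$D-(1+o(1))D(1-D)/\log_2R$ as $R\to\infty$. The upper bound also holds among
invariant tests of a treatment effect after location-invariant, two-armed
batched bandit experiments.
\end{abstract}

\maketitle

\section{Introduction}

Clinical trials and online experiments are often stopped by a rule that depends
on the data. Once the rule has been registered and followed, the researcher
still has to choose a test. Adusumilli (2023) shows that, under local
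asymptotics, this choice can be studied in a limit experiment in which a
Brownian motion with unknown drift is observed up to a stopping time. The
Neyman--Pearson lemma then gives a power envelope, that is, the largest power
available at each alternative.

Each point of the envelope is attained by some test, but the test generally
changes with the alternative. With a fixed sample size and a one-sided
hypothesis this does not matter, since the $z$-test attains the whole envelope.
With optional stopping a uniformly most powerful (UMP) test need not exist, and
Adusumilli (2023) obtains optimal tests by imposing unbiasedness or
$\alpha$-spending constraints, or by averaging power. One could hope for a
stronger result: that some test is always \emph{nearly} UMP, so that little
depends on the constraints or the weights. This paper determines exactly how
strong such a result can be.

We measure a test by its largest shortfall from the envelope over positive
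drifts. The \emph{shortcoming} $S(\tau)$ of a stopping rule $\tau$ is the
infimum of this quantity over level-$\alpha$ tests. The test that ignores the
data shows that $S(\tau)\le1-\alpha$. Our main finding is that, for
$\alpha\le1/3$,
\begin{equation}\label{eq:main}
\sup_\tau S(\tau)=D,\qquad\text{where }D\in(0,1)\text{ solves }\
De^{1-D}=1-\alpha,
\end{equation}
and the supremum is over positive bounded stopping times. At the levels 10\%,
5\% and 1\%, $D$ is approximately $0.608$, $0.713$ and $0.865$.

The upper bound in \eqref{eq:main} comes from an explicit test
(Theorem~\ref{thm:upper}). The lower bound comes from a familiar design, which
stops when the $z$-statistic first exceeds a large constant
(Theorem~\ref{thm:pocock}). We also find the second-order term. If $\tau$ is
confined to $[1,R]$, the supremum falls short of $D$ by
$(1+o(1))D(1-D)/\log_2R$ as $R\to\infty$ (Theorem~\ref{thm:rate}).

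The designs that we use to approach $D$ have extremely long horizons, but large
losses appear much sooner. In Section~\ref{sec:num} we give a design with
$R=1296$ after which a 5\% test can have power above 99\% at one alternative,
or above 85\% at another, while no 5\% test has power 58\% at both.

\subsection{Related literature}

The closest work is Adusumilli (2023), whose limit experiment and envelope we
take as given. Hirano and Porter (2023) derive envelopes for batched designs,
and Tarima and Flournoy (2022) obtain most powerful group sequential tests for
a fixed spending sequence. To our knowledge, the worst-case distance between
the unrestricted envelope and a single power function has not been studied, and
no design-free upper bound below $1-\alpha$ was available.

The criterion is the stringency of Wald (1943); see Lehmann and Romano (2005,
Chapter 8), and Kallenberg (1978) for shortcoming in exponential families. Cox
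(1958) observed that with a random sample size, the best allocation of Type~I
error depends on the alternative. Efron (1975) relates the failure of locally
best tests to statistical curvature. In some well-known curved problems the
envelope is nonetheless nearly attained, as in the unit root problem of
Elliott, Rothenberg and Stock (1996). Ketz, McCloskey and Scherer (2025) give
numerical methods for comparing a test with an attainable envelope in a given
model. Our results are analytic and concern all stopping rules at once.

Our test is monotone in the sample mean ordering of Emerson and Fleming (1990).
It mixes over cutoffs with density $1/u$, a device that also appears in the
minimax regret pricing rule of Bergemann and Schlag (2008). Our lower bounds
use the method of mixtures of Robbins (1970) and Robbins and Siegmund (1970),
and the limit theorem of Darling and Erd\H{o}s (1956).

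\subsection{Examples}

Three classes of designs appear below.

\subsubsection{Repeated significance designs}
These stop when the $z$-statistic reaches a constant (Armitage, McPherson and
Rowe, 1969; Pocock, 1977). With a high boundary and a long enough horizon they
are least favorable to first order.

\subsubsection{Mixture designs}
These stop when an average of likelihood ratios reaches a threshold (Robbins,
1970), and are used in A/B testing (Johari et al., 2022). Mixtures whose
consecutive effect sizes differ by a factor slightly above two give the
second-order term.

\subsubsection{Bandit experiments}
Many allocation rules, including flat-prior Thompson sampling, are unchanged
when a constant is added to all outcomes (Chen and Andrews, 2023). With two
arms, invariance reduces inference on the treatment effect to a problem covered
by our upper bound.

\section{An upper bound for all stopping rules}

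\subsection{Setup and assumptions}

Let $x(t)=ht+W(t)$, where $W$ is a standard Brownian motion and
$h\in\mathbb{R}$ is unknown. Let $\mathcal{F}_t$ be generated by
$\{x(s):s\le t\}$ and an independent uniform variable. Write $\PP_h$ and $\E_h$
for probability and expectation, and $\Phi$ for the standard normal
distribution function. We maintain the following assumption.

\begin{asm}
The design $\tau$ is an $\mathcal{F}_t$-stopping time with $0<\tau\le T$ for
some constant $T<\infty$, which may depend on the design.
\end{asm}

Put $L_h(t)=\exp\{hx(t)-h^2t/2\}$ and $\hat h=x(\tau)/\tau$. The likelihood
ratio of $\PP_h$ to $\PP_0$ on $\mathcal{F}_\tau$ is
\begin{equation}\label{eq:LR}
L_h:=L_h(\tau)=\exp\{\tau h(\hat h-h/2)\}.
\end{equation}
We test $H_0:h=0$ against $H_1:h>0$. A test is an
$\mathcal{F}_\tau$-measurable $\varphi\in[0,1]$, and it has level $\alpha$ if
$\E_0\varphi\le\alpha$. The envelope and the shortcoming are
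\[
\beta^*(h)=\sup_{\E_0\varphi\le\alpha}\E_h\varphi,\qquad
S(\tau)=\inf_{\E_0\varphi\le\alpha}\ \sup_{h>0}\ \{\beta^*(h)-\E_h\varphi\}.
\]
Both refer to the same design, and tests may use full knowledge of it. The
tests constructed in the proofs of Theorems~\ref{thm:upper}--\ref{thm:rate} are
either nondecreasing in $\hat h$ or reject only when $\hat h>0$. They also have
level $\alpha$ for $H_0:h\le0$, so these theorems hold for the composite null
as well.

The function $d\mapsto de^{1-d}$ increases from $0$ to $1$ on $[0,1]$. Hence
$D$ is well defined, $D<1-\alpha$, and
\begin{equation}\label{eq:D}
\ln\frac{1-\alpha}{D}=1-D.
\end{equation}
Since $e^{2/3}<2$, we have $D>1/3\ge\alpha$ whenever $\alpha\le1/3$.

\subsection{Sample mean tests}

For $h\ge0$, let
\[
v(h)=\E_0(L_h-1)_+=1-\E_0\min\{L_h,1\}
\]
be the total variation distance between $\PP_h$ and $\PP_0$ on
$\mathcal{F}_\tau$. Set $v(h)=0$ for $h<0$. For $g>0$, define
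\[
G_g=\{L_g>1\}=\{2\hat h>g\},\qquad\Gamma(h,g)=\PP_h(G_g)-\PP_0(G_g).
\]
The family \eqref{eq:LR} need not have a monotone likelihood ratio. It does
have the following weaker properties.

\begin{lem}\label{lem:basic}
(i) The function $v$ is continuous and nondecreasing, with $v(0)=0$ and
$v(h)\to1$ as $h\to\infty$.

(ii) For $h>0$, $\beta^*(h)\le\alpha+\min\{v(h),1-\alpha\}$.

(iii) For $g>0$, $\PP_0(G_g)\le1-v(g)$. Moreover, $\Gamma(h,g)\le0$ for
$h\le0$, $\Gamma(h,g)\ge0$ for $h\ge0$, and $\Gamma(h,g)\ge v(g)$ for $h\ge g$.
\end{lem}

\subsection{A test within $D$ of the envelope}

Write $\clip(u;a,b)=\min\{\max\{u,a\},b\}$, and define
\begin{equation}\label{eq:test}
\psi=\ln\frac{\clip\big(v(2\hat h);D,1-\alpha\big)}{D},\qquad
\varphi_D=\psi+\alpha-\E_0\psi.
\end{equation}

\begin{thm}\label{thm:upper}
Suppose Assumption 1 holds and $0<\alpha\le1/3$. Then $\varphi_D$ is a test,
$\E_h\varphi_D\le\alpha$ for $h\le0$ with equality at $h=0$, and
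\[
\E_h\varphi_D\ge\max\{\alpha,\ \beta^*(h)-D\}\qquad\text{for all }h>0.
\]
In particular, $S(\tau)\le D$. The same conclusions hold in any experiment
whose likelihood ratios have the form \eqref{eq:LR} for some statistics
$\tau>0$ and $\hat h$.
\end{thm}

The design enters $\varphi_D$ only through $v$ and $\E_0\psi$, both of which
can be simulated. The test is tuned to the worst case. For a benign design,
such as a fixed sample size, other tests are much better.

\section{Least favorable stopping rules}

\subsection{Repeated significance designs}

For a boundary height $c$ and a horizon $R_c\in(1,\infty)$, let
\[
\tau_c=\inf\{t\ge1:x(t)\ge c\sqrt t\}\wedge R_c.
\]

\begin{thm}\label{thm:pocock}
Let $0<\alpha<p<1$, and suppose $\liminf_{c\to\infty}\PP_0(\tau_c<R_c)\ge p$.
Then
\begin{equation}\label{eq:pocock}
\liminf_{c\to\infty}S(\tau_c)\ge\frac{1-p}{p}\ln\frac{1-\alpha}{1-p}.
\end{equation}
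If $\alpha\le1/3$ and $p\ge1-D$, then $S(\tau_c)\to D$.
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:pocock} prove \eqref{eq:main}. At the 5\%
level, a null crossing probability of $0.29$ is enough to reach $D$ in the
limit. A crossing probability of $0.10$ already gives a limiting loss of at
least $0.48$.

The following informal picture explains the loss. Index time by the null
probability $s$ of having stopped. For large $c$, each alternative behaves like
the null up to some time $s$, and then stops almost at once. A test aimed at
this alternative rejects just before and at $s$, and has power about
$\min\{1,1-s+\alpha\}$. Every path that crosses the boundary ends with the same
$z$-statistic, so a single test can only choose a rejection probability $r(s)$
for each time. Its power is about $\int_0^sr+(1-s)r(s)$, and it must share the
budget $\int r\le\alpha$ among all values of $s$.

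The usual choice is to reject when $\tau_c$ is below its null
$\alpha$-quantile, as in the ordering of Siegmund (1978). The proof shows that
the largest loss of this test tends to $1-\alpha$, as for the test that ignores
the data.

\subsection{Designs with a bounded range of sample sizes}

Define
\[
S_R=\sup\{S(\tau):1\le\tau\le R\}.
\]
By Brownian scaling, this is the worst case over designs whose largest and
smallest sample sizes have ratio at most $R$.

\begin{thm}\label{thm:rate}
Fix $0<\alpha\le1/3$. As $R\to\infty$,
\[
S_R=D-(1+o(1))\,\frac{D(1-D)}{\log_2R}.
\]
\end{thm}

The base of the logarithm has a simple source. By \eqref{eq:LR}, the data favor
every $h\in(0,2\hat h)$ over the null. A sample mean test can therefore serve
alternatives that differ by a factor of less than two. The relevant effect
sizes range from order $R^{-1/2}$ to order one, so about $m=\frac12\log_2R$ of
them compete for the Type~I error. The proof shows that the resulting loss is,
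up to $o(1/m)$, the root $D_m\in(0,1-\alpha)$ of
\begin{equation}\label{eq:Dm}
D_m=(1-\alpha)\Big(1-\frac{1-D_m}{m}\Big)^m.
\end{equation}

\section{Applications}

\subsection{Numerical illustration}\label{sec:num}

Consider running two one-sided sequential probability ratio tests together,
one for a large effect and one for a small effect.

\begin{prop}\label{prop:example}
Let $\alpha=0.05$ and
\[
\tau=\inf\{t\ge1:\max\{L_1(t),L_{1/6}(t)\}\ge20\}\wedge1296.
\]
Then $\beta^*(1)\ge0.993$ and $\beta^*(1/6)\ge0.857$, while every
level-$\alpha$ test satisfies $\E_1\varphi+\E_{1/6}\varphi\le1.149$. Hence
$S(\tau)>0.35$.
\end{prop}

These figures are analytic bounds and do not rely on simulation.

\subsection{Tests in the original experiment}

Let $Y_1,Y_2,\dots$ be iid from a scalar family that is differentiable in
quadratic mean at $\theta_0$, with score $\dot\ell$ and information $I>0$. Put
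$x_n(t)=(nI)^{-1/2}\sum_{i\le nt}\dot\ell(Y_i)$. Suppose the experiment stops
after $n\hat\tau\le nT$ observations, and that under $\theta_0$,
\begin{equation}\label{eq:conv}
(\hat\tau,x_n(\hat\tau))\xrightarrow{d}(\tau,x(\tau))
\end{equation}
for a design $\tau$ satisfying Assumption 1. Let $\beta_n(h)$ be the power of a
test at $\theta_0+h/\sqrt{nI}$. A sequence of tests is asymptotically
level-$\alpha$ if $\limsup_n\beta_n(0)\le\alpha$.

\begin{prop}\label{prop:orig}
Under these conditions:

(i) For each $h>0$, some asymptotically level-$\alpha$ sequence has
$\beta_n(h)\to\beta^*(h)$.

(ii) Every asymptotically level-$\alpha$ sequence satisfies
\[
\sup_{h>0}\limsup_n\{\beta^*(h)-\beta_n(h)\}\ge S(\tau).
\]

(iii) If $\alpha\le1/3$, the test $\varphi_D$ evaluated at
$\hat h=x_n(\hat\tau)/\hat\tau$ is asymptotically level-$\alpha$, and
$\lim_n\beta_n(h)\ge\beta^*(h)-D$ for every $h>0$.
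\end{prop}

Condition \eqref{eq:conv} holds for the sample versions of all designs used in
our lower bounds; see Appendix~\ref{app:discrete}. Losses arbitrarily close to
$D$ therefore occur in every such parametric family.

\subsection{Group sequential experiments}

Continuous monitoring is not essential. Appendix~\ref{app:discrete} shows that
\eqref{eq:main} remains true when the supremum is restricted to designs with
finitely many looks, with no bound on their number. For these designs,
Adusumilli (2023, Section 2.4) obtains a UMP test within each $\alpha$-spending
class. Our lower bound covers all level-$\alpha$ tests. There are thus group
sequential designs for which every choice of spending vector sacrifices almost
$D$ at some alternative.

\subsection{Bandit experiments}

Consider the Gaussian limit of a two-armed experiment with finitely many
batches. In batch $j$, arm $a\in\{0,1\}$ receives an allocation
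$\pi_j^{(a)}\in[0,1]$ determined by earlier data. Given these data, the arms
yield independent observations
$z_j^{(a)}\sim N(\mu_a\pi_j^{(a)},\pi_j^{(a)})$. The first-batch allocations
are positive constants. Let $q_a=\sum_j\pi_j^{(a)}$ and $x_a=\sum_jz_j^{(a)}$.

Call an allocation rule or a statistic \emph{invariant} if it is unchanged when
every $z_j^{(a)}$ is replaced by $z_j^{(a)}+b\pi_j^{(a)}$, for any
$b\in\mathbb{R}$. The Thompson sampling rule in Adusumilli (2023, Section 6.3)
is invariant.

\begin{prop}\label{prop:bandit}
Suppose the allocation rule is invariant. On invariant events, the law of the
data depends only on $h=\mu_1-\mu_0$, and its likelihood ratio is
\eqref{eq:LR} with
\[
\tau=\frac{q_1q_0}{q_1+q_0},\qquad\hat h=\frac{x_1}{q_1}-\frac{x_0}{q_0}.
\]
Consequently, for $\alpha\le1/3$, $\varphi_D$ is a level-$\alpha$ test of
$\mu_1\le\mu_0$. At every $\mu_1>\mu_0$, its power is within $D$ of the
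envelope for invariant level-$\alpha$ tests.
\end{prop}

This is only an upper bound. We do not claim that Thompson sampling approaches
it, and the comparison does not cover non-invariant tests.

\section{Conclusion}

For one-sided scalar hypotheses at levels up to $1/3$, the best guarantee that
holds after every bounded stopping rule is a loss of $D$ relative to the power
envelope. The weights or spending constraints used to select a test can
therefore have a large effect on power. A test that lies far below the envelope
at some alternative may still be as close to it as any test can be.

We have not determined the worst case for $\alpha>1/3$, for a fixed number of
looks, or for two-sided alternatives. The same question is open for stopping
rules that also respond to nuisance parameters.

\appendix

\section{Proofs}

We use two elementary facts throughout. First, for $h\ge0$,
\begin{equation}\label{eq:TV}
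\sup_{A\in\mathcal{F}_t}|\PP_h(A)-\PP_0(A)|=2\Phi(h\sqrt t/2)-1\le h\sqrt t.
\end{equation}
Second, let $w$ be a probability measure on $(0,\infty)$, let $M=\int L_h\,dw$,
and let $\lambda>0$. Every test satisfies
$\varphi M\le\lambda\varphi+(M-\lambda)_+$, and its largest loss is at least
its $w$-average loss. Hence
\begin{equation}\label{eq:bayes}
S(\tau)\ge\int\beta^*\,dw-\lambda\alpha-\E_0(M-\lambda)_+.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}

By \eqref{eq:LR}, $\min\{L_h,1\}$ is continuous and nonincreasing in $h\ge0$.
It equals $1$ at $h=0$, and it tends to $0$ because $\tau>0$. Bounded
convergence gives (i). Part (ii) follows from
$\E_h\varphi-\E_0\varphi=\E_0[\varphi(L_h-1)]\le v(h)$ and $\E_h\varphi\le1$.

For (iii), note that $\Gamma(g,g)=v(g)$, so
$\PP_0(G_g)=\PP_g(G_g)-v(g)\le1-v(g)$. On $G_g$ we have $L_h\le1$ for $h\le0$
and $L_h\ge1$ for $0\le h\le g$. This gives the signs of $\Gamma$ in those
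ranges. On $G_g^c$ we have $\hat h\le g/2$, so $L_h\le L_g$ for $h\ge g$. For
such $h$, $\PP_h(G_g^c)\le\PP_g(G_g^c)$, that is,
$\Gamma(h,g)\ge\Gamma(g,g)=v(g)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For $u\in[D,1-\alpha]$, let $g(u)=\max\{g:v(g)=u\}$. By
Lemma~\ref{lem:basic}(i), $g(u)$ is positive and finite, and
$\{v(2\hat h)>u\}=G_{g(u)}$. Thus
\[
\psi=\int_D^{1-\alpha}\I\{G_{g(u)}\}\,\frac{du}{u}.
\]
By \eqref{eq:D}, $0\le\psi\le1-D$. By Lemma~\ref{lem:basic}(iii),
\[
\E_0\psi\le\int_D^{1-\alpha}\frac{1-u}{u}\,du=(1-D)-(1-\alpha-D)=\alpha.
\]
Hence $0\le\varphi_D\le1-D+\alpha\le1$, and
\[
\E_h\varphi_D=\alpha+\int_D^{1-\alpha}\Gamma(h,g(u))\,\frac{du}{u}.
\]
The integral is nonpositive for $h\le0$ and zero at $h=0$. For $h>0$ the
integrand is nonnegative. If $u<v(h)$, then $g(u)<h$, and so
$\Gamma(h,g(u))\ge u$. Therefore
\[
\E_h\varphi_D\ge\alpha+\big(\min\{v(h),1-\alpha\}-D\big)_+.
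\]
Lemma~\ref{lem:basic}(ii) completes the proof. This argument and the proof of
Lemma~\ref{lem:basic} use only \eqref{eq:LR} and $\tau>0$. \qed

\subsection{Proof of Theorem~\ref{thm:pocock}}

All limits are as $c\to\infty$. Put $N=2\sqrt{2\pi}\,e^{c^2/2}/c$. The process
$Z(u)=e^{-u/2}W(e^u)$ is stationary Gaussian with covariance $e^{-|u|/2}$. The
Darling--Erd\H{o}s theorem, in the form given by Leadbetter, Lindgren and
Rootz\'en (1983, Section 12.3), states that
\[
\PP\Big(\max_{0\le u\le Ny}Z(u)\le c\Big)\to e^{-y}
\qquad\text{for each }y\ge0.
\]
Let $y_p=-\ln(1-p)$. For $0\le y<y_p$, the assumption on the crossing
probability then forces $R_c>e^{Ny}$ for large $c$, and
\begin{equation}\label{eq:exp}
\PP_0(\tau_c\le e^{Ny})\to1-e^{-y}.
\end{equation}
Set $\lambda=1/p$ and $h(y)=e^{-Ny/2}$. Give $y$ the probability density
$f(y)=(\lambda-1)e^y$ on $[0,y_p]$, and let $w$ be the law of $h(y)$. Note that
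$\int_y^{y_p}f=\lambda-f(y)$.

\subsubsection*{Step 1: The mixture likelihood ratio}
On $\{\tau_c>1\}$ we have $x(\tau_c)\le c\sqrt{\tau_c}$. Write
$\tau_c=e^{Ny_0}$, $\bar y=y_0\wedge y_p$ and
$\xi=h(y)\sqrt{\tau_c}=e^{N(y_0-y)/2}$. Then
\[
M\le\int_0^{y_p}e^{c\xi-\xi^2/2}f(y)\,dy.
\]
Where $\xi\le c^{-2}$, we have $y\ge y_0$ and the exponential is at most
$e^{1/c}$. This part contributes at most $e^{1/c}(\lambda-f(\bar y))$. Where
$\xi>c^{-2}$, we have $y<y_0+4N^{-1}\ln c$, so $f(y)\le c^{4/N}f(\bar y)$. This
part contributes at most
\[
c^{4/N}f(\bar y)\,\frac{2e^{c^2/2}}{N}
\int_{c^{-2}}^\infty e^{-(\xi-c)^2/2}\,\frac{d\xi}{\xi}.
\]
Splitting the last integral at $c-\sqrt c$ bounds it by
\[
3e^{-c/2}\ln c+\frac{\sqrt{2\pi}}{c-\sqrt c}=(1+o(1))\frac{\sqrt{2\pi}}{c}.
\]
The second part is thus at most $(1+o(1))f(\bar y)$, uniformly in $y_0$. Hence
there are constants $\lambda_c\to\lambda$ with $M\le\lambda_c$ on
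$\{\tau_c>1\}$. Since $h(y)\le1$,
\[
\E_0(M-\lambda_c)_+\le\int\PP_h(\tau_c=1)\,dw\le\Phi(1-c)\to0.
\]

\subsubsection*{Step 2: The envelope}
Fix $y\in(0,y_p)$ and $y'\in[0,y)$ with $e^{-y'}<\alpha+e^{-y}$. Choose
$y''\in(y,y_p)$ with $e^{-y'}-e^{-y''}<\alpha$. By \eqref{eq:exp}, the test
$\I\{e^{Ny'}<\tau_c\le e^{Ny''}\}$ has level $\alpha$ for large $c$. By
\eqref{eq:TV} and \eqref{eq:exp},
$\PP_{h(y)}(\tau_c\le e^{Ny'})\to1-e^{-y'}$. Also,
\[
\PP_{h(y)}(\tau_c>e^{Ny''})\le\Phi\big(c-e^{N(y''-y)/2}\big)\to0.
\]
The power of this test therefore tends to $e^{-y'}$. Optimizing over $y'$,
\begin{equation}\label{eq:env}
\liminf\beta^*(h(y))\ge\alpha+\min\{1-\alpha,e^{-y}\}.
\end{equation}

\subsubsection*{Step 3: Conclusion}
Let $y_\alpha=-\ln(1-\alpha)<y_p$. The integral of the right side of
\eqref{eq:env} against $f$ is
\[
\alpha+(\lambda-1)(\alpha+y_p-y_\alpha)
=\lambda\alpha+(\lambda-1)(y_p-y_\alpha).
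\]
Fatou's lemma and \eqref{eq:bayes}, applied with $\lambda_c$, give
\eqref{eq:pocock}. If the assumption holds for some $p\ge1-D$, it holds for
$p=1-D>\alpha$. For this value the right side of \eqref{eq:pocock} equals $D$,
by \eqref{eq:D}. Theorem~\ref{thm:upper} gives the matching upper bound.

Finally, consider the test that rejects when $\tau_c$ is below its null
$\alpha$-quantile. This quantile is $e^{N(y_\alpha+o(1))}$. By \eqref{eq:TV},
the power of the test at $h(y)$ tends to $\alpha$ for each $y>y_\alpha$.
Letting $y\downarrow y_\alpha$ in \eqref{eq:env} shows that its largest loss is
at least $1-\alpha-o(1)$. For large $c$ its rejection region has the form
$G_g$, so Lemma~\ref{lem:basic}(iii) bounds the loss by $1-\alpha+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}: upper bound}

We use Lemmas~\ref{lem:Dm} and~\ref{lem:kernel} from Appendix~B. Fix
$\rho\in(\sqrt2,2)$ and a design with $1\le\tau\le R$. All estimates below are
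uniform over such designs. For $0<h\le g$, write $e(h,g)=v(g)-\Gamma(h,g)$.

\subsubsection*{Step 1: A test based on a grid}
Let $0<g_0<\dots<g_N$ satisfy $v(g_0)\le\alpha$ and $v(g_N)\ge1-\alpha$. Suppose
$N$ is large enough that $\delta:=D_N\ge\alpha$. Put
\[
u_k=\clip(v(g_k);\delta,1-\alpha),\qquad r_k=1-\frac{u_{k-1}}{u_k},\qquad
\psi=\sum_{k=1}^Nr_k\,\I\{G_{g_k}\}.
\]
Then $u_0=\delta$ and $u_N=1-\alpha$. By \eqref{eq:Dm},
$\prod_k(1-r_k)=(1-(1-\delta)/N)^N$, so the arithmetic--geometric mean
inequality gives $\sum_kr_k\le1-\delta$. If $r_k>0$, then $u_k>\delta$, and so
$v(g_k)\ge u_k$. Since $r_ku_k=u_k-u_{k-1}$, Lemma~\ref{lem:basic}(iii) gives
\[
\E_0\psi\le\sum_kr_k(1-u_k)\le(1-\delta)-(1-\alpha-\delta)=\alpha.
\]
Thus $\varphi=\psi+\alpha-\E_0\psi$ is a level-$\alpha$ test.

For $h\in[g_{k-1},g_k]$, Lemma~\ref{lem:basic} gives
$\beta^*(h)\le\alpha+u_k$ and
\[
\E_h\varphi\ge\alpha+\sum_{j\le k}r_jv(g_j)-r_ke(h,g_k)
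\ge\alpha+u_k-\delta-r_ke(h,g_k).
\]
For $0<h<g_0$ the loss is at most $v(h)\le\delta$. For $h>g_N$ the power is at
least $1-\delta$. Therefore
\begin{equation}\label{eq:grid}
S(\tau)\le D_N+\max_{1\le k\le N}\ \sup_{g_{k-1}\le h\le g_k}r_k\,e(h,g_k).
\end{equation}

\subsubsection*{Step 2: Choice of the grid}
Let $b_j=\alpha\rho^j/\sqrt R$, and let $m$ be the least integer with
$b_m\ge2\Phi^{-1}(1-\alpha/2)$. Then $2m\sim\ln R/\ln\rho$. Since
$\mathcal{F}_1\subset\mathcal{F}_\tau\subset\mathcal{F}_R$, \eqref{eq:TV} gives
$v(b_0)\le\alpha$ and $v(b_m)\ge1-\alpha$. We start from the grid
$b_0,\dots,b_m$ and refine it twice.

Call $j\in\{1,\dots,m\}$ \emph{rough} if $v(b_{j+2})-v(b_{j-1})>m^{-1/2}$. These
increments sum to at most $3$, so at most $3\sqrt m$ indices are rough. For each
rough $j$, split $[b_{j-1},b_j]$ into $\lceil m^{1/4}\rceil$ cells of equal
logarithmic length. Apply the first bound of Lemma~\ref{lem:kernel} on these
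cells. On the other cells apply the second bound, noting that
$2b_j\le b_{j+2}$. Whenever $h\le g$ lie in a common cell, we obtain
\[
e(h,g)\le\varepsilon_m:=\max\big\{4m^{-1/4},\ 2m^{-(2/\rho-1)^2/2}\big\},
\]
and $\varepsilon_m\to0$.

Next let $\zeta=1/(m\sqrt{\varepsilon_m})$. For each multiple of $\zeta$
strictly between $v(b_0)$ and $v(b_m)$, add a point at which $v$ takes that
value. This adds at most $m\sqrt{\varepsilon_m}$ points and ensures
$r_k\le\zeta/\alpha$. The final grid has $N=(1+o(1))m$ cells, and the last term
in \eqref{eq:grid} is at most $\sqrt{\varepsilon_m}/(\alpha m)=o(1/m)$. By
Lemma~\ref{lem:Dm},
\[
S_R\le D-(1+o(1))\,D(1-D)\frac{\ln\rho}{\ln R}.
\]
Letting $\rho\uparrow2$ proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:rate}: lower bound}

Fix $\rho>2$. Choose $0<\kappa<\kappa'<1$ with
\begin{equation}\label{eq:kappa}
\kappa^2(2\rho-1)-1>2\kappa,
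\end{equation}
which is possible because the inequality holds at $\kappa=1$. Let $m$ be the
largest integer with $m^{10}\rho^{2m}<R$, so that $2m\sim\ln R/\ln\rho$, and put
$\ell=\ln m$. We take $R$ large. All order symbols are uniform in the indices
$i$ and $j$.

\subsubsection*{Step 1: Construction}
Set $\gamma=(1-D_m)/m$ and $y_0=1$. For $1\le i\le m$, define
\[
y_i=(1-\alpha)(1-\gamma)^{i-1},\qquad\lambda=\frac1{1-y_m},\qquad
w_i=(\lambda-1)\Big(\frac1{y_i}-\frac1{y_{i-1}}\Big).
\]
The $w_i$ are positive and sum to one. By \eqref{eq:Dm},
$y_m=D_m/(1-\gamma)$, so $\lambda-1=D_m/((m-1)\gamma)$. Also,
$w_1y_1=(\lambda-1)\alpha$ and $w_iy_i=(\lambda-1)\gamma$ for $i\ge2$. Hence
\begin{equation}\label{eq:identity}
\sum_iw_i(\alpha+y_i)-\lambda\alpha=(\lambda-1)(m-1)\gamma=D_m.
\end{equation}
As $m\to\infty$, $\lambda\to1/(1-D)>1$, $w_1$ is bounded away from zero, and
$w_i\asymp1/m$ for $i\ge2$.

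Take the alternatives $h_1=1/m$ and $h_i=m^{-4}\rho^{-i}$ for $2\le i\le m$. The
design is
\[
M(t)=\sum_iw_iL_{h_i}(t),\qquad\tau=\inf\{t\ge1:M(t)\ge\lambda\}\wedge R.
\]
Write $F(t)=\PP_0(\tau\le t)$ and $F_i(t)=\PP_{h_i}(\tau\le t)$. Define the
times
\[
T_i=\begin{cases}m^2/h_i^2,&i\in\{1,m\},\\
2\kappa^2\ell/h_{i+1}^2,&1<i<m,\end{cases}
\qquad\qquad t_i=\frac{m^{-4}}{h_i^2}\quad(i\ge2).
\]
For $i\ge2$ we have $T_1=m^4\le t_i<T_i\le m^6t_i$ and $T_i\le T_m<R$. By
\eqref{eq:TV},
\begin{equation}\label{eq:early}
|F_i(t)-F(t)|\le m^{-2}\qquad\text{for }t\le t_i,\ i\ge2.
\end{equation}
Since $M(\tau)\le\lambda$ unless $\tau=1$,
\begin{equation}\label{eq:overshoot}
\E_0(M(\tau)-\lambda)_+\le\frac{\E_0(M(1)-1)^2}{4(\lambda-1)}
\le\frac{e^{1/m^2}-1}{4(\lambda-1)}=O(m^{-2}).
\end{equation}
In view of \eqref{eq:bayes} and \eqref{eq:identity}, our aim is to show
\begin{equation}\label{eq:goal}
\beta^*(h_i)\ge\alpha+y_i-o(1/m).
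\end{equation}

\subsubsection*{Step 2: Under $h_i$, the experiment stops by $T_i$}
We claim that
\begin{equation}\label{eq:stops}
1-F_i(T_i)=o(1/m).
\end{equation}
If $\tau>T_i$, then $\ln L_{h_j}(T_i)<\ln(\lambda/w_j)\le\ell+O(1)$ for every
$j$. For $i\in\{1,m\}$, take $j=i$. Under $\PP_{h_i}$ this log likelihood ratio
is $N(m^2/2,m^2)$, and the claim follows. For $1<i<m$, take $j=i+1$. The law is
now $N(\kappa^2(2\rho-1)\ell,\,2\kappa^2\ell)$, so
\[
1-F_i(T_i)\le
\exp\Big\{-\ell\,\frac{(\kappa^2(2\rho-1)-1)^2}{4\kappa^2}+O(1)\Big\}.
\]
This is $o(1/m)$ by \eqref{eq:kappa}.

\subsubsection*{Step 3: Stopping after $T_1$ requires a large $z$-statistic}
Put $c=\kappa'\sqrt{2\ell}$. Suppose $t\ge T_1$ and $x(t)\le c\sqrt t$. With
$\xi_j=h_j\sqrt t$, we have $L_{h_j}(t)\le\exp\{c\xi_j-\xi_j^2/2\}$. This is at
most $1$ if $\xi_j\ge2c$, which covers $j=1$. It is at most $e^{c/m}$ if
$\xi_j\le1/m$. There are $O(\ell)$ other indices, each with weight $O(1/m)$ and
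with $L_{h_j}(t)\le e^{c^2/2}$. Thus
\[
M(t)\le e^{c/m}+O\big(\ell\,m^{(\kappa')^2-1}\big)<\lambda.
\]
It follows that $x(\tau)>c\sqrt\tau$ on $\{T_1\le\tau<R\}$.

We also need the following bound, valid for $0<a<b$ and $z>0$:
\begin{equation}\label{eq:dyadic}
\PP\Big(\sup_{a\le t\le b}W(t)/\sqrt t\ge z\Big)
\le\big(1+\log_2(b/a)\big)e^{-z^2/4}.
\end{equation}
To see it, cover $[a,b]$ by intervals $[s,2s]$ and use
$\PP(\sup_{t\le2s}W(t)\ge z\sqrt s)\le e^{-z^2/4}$. Taking $z=c$ gives
\begin{equation}\label{eq:window}
F(T_i)-F(t_i)=o(1)\qquad\text{for }i\ge2.
\end{equation}

\subsubsection*{Step 4: Null stopping probabilities}
We first show that
\begin{equation}\label{eq:leak}
\sum_{j>i}w_j\big(F_j(T_i)-F(T_i)\big)_+=o(1/m).
\end{equation}
By \eqref{eq:early}, the terms with $t_j\ge T_i$ contribute at most $m^{-2}$ in
total. This settles $i=1$, and the sum is empty for $i=m$. For $1<i<m$ there are
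$O(\ell)$ indices $j>i$ with $t_j<T_i$. For each of them,
$h_j\sqrt{T_i}\le\kappa\sqrt{2\ell}$ and $T_i/t_j\le m^6$. By Step 3, under
$\PP_{h_j}$ the event $\{t_j<\tau\le T_i\}$ implies
$W(\tau)/\sqrt\tau\ge(\kappa'-\kappa)\sqrt{2\ell}$. Hence \eqref{eq:early} and
\eqref{eq:dyadic} give
\[
F_j(T_i)-F(T_i)\le m^{-2}+O\big(\ell\,m^{-(\kappa'-\kappa)^2/2}\big).
\]
These indices have total weight $O(\ell/m)$, which proves \eqref{eq:leak}.

Let $\bar w_i=\sum_{j\le i}w_j=(\lambda-1)(1/y_i-1)$. Since $M(\tau)\ge\lambda$
on $\{\tau\le T_i\}$,
\[
\lambda F(T_i)\le\E_0[M(\tau);\tau\le T_i]=\sum_jw_jF_j(T_i)
\le\bar w_i+(1-\bar w_i)F(T_i)+o(1/m).
\]
Rearranging,
\begin{equation}\label{eq:null}
F(T_i)\le\frac{\bar w_i}{\lambda-1+\bar w_i}+o(1/m)=1-y_i+o(1/m).
\end{equation}

\subsubsection*{Step 5: The envelope}
For $i=1$, use the test $\min\{1,\alpha/F(T_1)\}\,\I\{\tau\le T_1\}$. By
\eqref{eq:stops} and \eqref{eq:null}, its power at $h_1$ is $1-o(1/m)$. This is
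\eqref{eq:goal}, because $\alpha+y_1=1$.

For $i\ge2$, \eqref{eq:window} allows us to choose $a_i\in[0,1]$ with
$a_iF(t_i)=(F(T_i)-\alpha)_+$. The test
$\I\{\tau\le T_i\}-a_i\I\{\tau\le t_i\}$ has level $\alpha$. By
\eqref{eq:early}, its power at $h_i$ is at least
\[
F_i(T_i)-(F(T_i)-\alpha)_+-m^{-2}.
\]
Since $1-y_i\ge\alpha$, \eqref{eq:stops} and \eqref{eq:null} again give
\eqref{eq:goal}.

Substituting \eqref{eq:identity}, \eqref{eq:overshoot} and \eqref{eq:goal} into
\eqref{eq:bayes} yields $S(\tau)\ge D_m-o(1/m)$. By Lemma~\ref{lem:Dm},
\[
S_R\ge D-(1+o(1))\,D(1-D)\frac{\ln\rho}{\ln R}.
\]
Letting $\rho\downarrow2$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Let $b=\ln20$. The stopping boundary for $x(t)$ is the lower of the lines
$b+t/2$ and $6b+t/12$, which meet at $t=12b$. Put $A=\{\tau\le12b\}$ and
$B=\{12b<\tau<1296\}$. Then $L_1\ge20$ on $A$ and $L_{1/6}=20$ on $B$, so each
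event has null probability at most $0.05$.

With $\varepsilon=0.0063$, the normal laws of $x(1)$, $x(12b)$ and $x(1296)$
give
\begin{align*}
\PP_1(\tau=1)&=\Phi(1/2-b)\le\varepsilon,\\
\PP_1(A^c)&\le\Phi\big(-5\sqrt{b/12}\big)\le\varepsilon,\\
\PP_{1/6}(\tau=1296)&\le\Phi(b/6-3)\le\varepsilon.
\end{align*}
With $\eta=0.1358$, we also have
\[
\PP_{1/6}(A)\le\PP\Big(\sup_{t\ge0}\{W(t)-t/3\}\ge b\Big)=20^{-2/3}\le\eta.
\]
The tests $\I\{A\}$ and $\I\{B\}$ show that $\beta^*(1)\ge1-\varepsilon$ and
$\beta^*(1/6)\ge1-\varepsilon-\eta$. Both likelihood ratios are at most $20$ on
$\{\tau>1\}$. Any level-$0.05$ test therefore satisfies
\[
\E_1\varphi+\E_{1/6}\varphi
\le\big(2\varepsilon+20\,\E_0[\varphi;A]\big)
+\big(\eta+20\,\E_0[\varphi;A^c]\big)\le1+2\varepsilon+\eta.
\]
Its average loss over the two alternatives is at least
$(1-4\varepsilon-2\eta)/2>0.35$. \qed

\subsection{Proof of Proposition~\ref{prop:orig}}

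We use two results of Adusumilli (2023, Theorem 1 and Section 2.6), which hold
under quadratic mean differentiability, $\hat\tau\le T$ and \eqref{eq:conv}.
First, every sequence of tests has a subsequence along which $\beta_n(h)$
converges, for all $h$, to the power of a test $\varphi(\tau,x(\tau))$. Second,
if a test $\varphi$ is almost surely continuous at $(\tau,x(\tau))$, then the
power of $\varphi(\hat\tau,x_n(\hat\tau))$ converges to $\E_h\varphi$.

The first result gives (ii), since the limiting test has level $\alpha$. The
second result and Theorem~\ref{thm:upper} give (iii), since $\varphi_D$ is
continuous where $\tau>0$. For (i), approximate the Neyman--Pearson test in
$L^1(\PP_0+\PP_h)$ by continuous $[0,1]$-valued functions of $(\tau,x(\tau))$.
Apply the second result to each, and take a diagonal sequence. \qed

\subsection{Proof of Proposition~\ref{prop:bandit}}

We use the standard device of integrating over the group. Since the rule is
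invariant, the shift by $b$ maps the law under $(\mu_1,\mu_0)$ to the law under
$(\mu_1+b,\mu_0+b)$. This proves the first claim. The full likelihood ratio
against $(0,0)$ is
\[
\Lambda(\mu_1,\mu_0)=\exp\sum_a\big(\mu_ax_a-\mu_a^2q_a/2\big).
\]
Define $L_h$ by \eqref{eq:LR}, with the stated $\tau$ and $\hat h$. It is
invariant, and completing the square gives
$\int\Lambda(h+b,b)\,db=L_h\int\Lambda(b,b)\,db$.

Let $Y=z_1^{(0)}/\pi_1^{(0)}$, which the shift maps to $Y+b$. Let $k$ be any
probability density on $\mathbb{R}$. For every invariant statistic $f\ge0$,
\begin{align*}
\E_{(h,0)}f&=\int\E_{(h,0)}[f\,k(Y+b)]\,db=\int\E_{(h+b,b)}[f\,k(Y)]\,db\\
&=\E_{(0,0)}\Big[fL_h\,k(Y)\int\Lambda(b,b)\,db\Big].
\end{align*}
The same identity at parameter $(0,0)$, applied to the invariant statistic
$fL_h$, shows that the last expression equals $\E_{(0,0)}[fL_h]$. Thus $L_h$ is
the likelihood ratio on invariant events, and Theorem~\ref{thm:upper} applies.
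\qed

\section{Additional results}

\subsection{Supporting results for the proof of Theorem~\ref{thm:rate}}

\begin{lem}\label{lem:Dm}
For $m\ge2$, equation \eqref{eq:Dm} has a unique root in $(0,1-\alpha)$, and
\[
D_m=D-\frac{D(1-D)}{2m}+o(1/m).
\]
\end{lem}

\begin{proof}
The equation is $f_m(d)=0$, where
\[
f_m(d)=\ln\frac{1-\alpha}{d}+m\ln\Big(1-\frac{1-d}{m}\Big).
\]
On $(0,1)$, $f_m'(d)=-1/d+1/(1-(1-d)/m)<0$. Also, $f_m(0+)=\infty$ and
$f_m(1-\alpha)<0$. This gives existence and uniqueness. Uniformly in $d$,
\[
f_m(d)=f(d)-\frac{(1-d)^2}{2m}+O(m^{-2}),\qquad
f(d)=\ln\frac{1-\alpha}{d}-(1-d).
\]
The function $f$ is strictly decreasing on $(0,1)$, with $f(D)=0$ and
$f'(D)=-(1-D)/D$. Hence $D_m\to D$, and the mean value theorem gives the
expansion.
\end{proof}

\begin{lem}\label{lem:kernel}
Let $g>0$ and $h=ag$ with $1/2<a\le1$, and put $\eta=(2a-1)^2$. Then
\[
v(g)-\Gamma(h,g)\le\min\big\{4(1-a),\ 2\,[v(2g)-v(h)]^\eta\big\}.
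\]
\end{lem}

\begin{proof}
The left side equals
\begin{equation}\label{eq:e}
\PP_h(G_g^c)-\PP_g(G_g^c)=\E_0[L_h-L_g;\,L_g\le1].
\end{equation}
Put $z=\ln L_g$ and $s=g^2\tau/8$. For every real $b$,
\begin{equation}\label{eq:parabola}
\ln L_{bg}=bz+4b(1-b)s.
\end{equation}
Since $4a(1-a)=1-\eta$ and $a\ge(1+\eta)/2$, on $\{z\le0\}$ we have
\begin{equation}\label{eq:interp}
L_h\le L_{g/2}^{1-\eta}L_g^\eta\le(1-\eta)L_{g/2}+\eta L_g.
\end{equation}
As $\E_0L_{g/2}=1$, \eqref{eq:e} is at most $1-\eta\le4(1-a)$.

For the second bound, put $\Delta=v(2g)-v(h)$. On $\{L_g\le1\}$,
\[
L_h-L_g=\big(\min\{L_h,1\}-\min\{L_g,1\}\big)+(L_h-1)_+.
\]
The first term contributes at most $v(g)-v(h)\le\Delta$ to \eqref{eq:e}. The
second contributes $\E_0[L_hV]$, where $V=(1-1/L_h)\,\I\{L_g\le1<L_h\}$. On
$\{z\le0\}$, \eqref{eq:parabola} gives $\ln L_h\le s$ and $\ln L_{2g}\le-8s$, so
$L_{2g}\le1/L_h$. Therefore
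\[
0\le V\le\min\{L_h,1\}-\min\{L_{2g},1\},
\]
and $\E_0V\le\Delta$. By \eqref{eq:interp}, H\"older's inequality and $V\le1$,
\[
\E_0[L_hV]\le\E_0\big[L_{g/2}^{1-\eta}V\big]
\le\big(\E_0V^{1/\eta}\big)^\eta\le\Delta^\eta.
\]
Thus \eqref{eq:e} is at most $\Delta+\Delta^\eta\le2\Delta^\eta$.
\end{proof}

\subsection{Sample versions and finitely many looks}\label{app:discrete}

Each design used in our lower bounds has the form
$\tau=\inf\{t\ge1:x(t)\ge b(t)\}\wedge R$, with $b$ Lipschitz on $[1,R]$. For the
mixture design this follows from the implicit function theorem. Almost surely,
a Brownian path that reaches such a boundary exceeds it strictly at times
arbitrarily soon afterwards. The map from the path to $(\tau,x(\tau))$ is
therefore almost surely continuous in the uniform norm. Donsker's theorem then
gives \eqref{eq:conv} when the same rule is applied to $x_n$.

Now let $\tau_J$ be the rule that checks the boundary only at $J$ equally spaced
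times from $1$ to $R$. By the same property, $\tau_J\to\tau$ almost surely.
Scheff\'e's lemma gives $L_h(\tau_J)\to L_h(\tau)$ in $L^1(\PP_0)$ for each $h$,
and likewise for any fixed mixture of these likelihood ratios. The
Neyman--Pearson lemma gives
\[
\beta^*(h)=\min_{k\ge0}\{k\alpha+\E_0(L_h-k)_+\},
\]
which is $1$-Lipschitz in $L_h\in L^1(\PP_0)$. Hence the right side of
\eqref{eq:bayes} for $\tau_J$ converges to its value for $\tau$. Since
Theorem~\ref{thm:pocock} was proved through \eqref{eq:bayes}, designs with
finitely many looks also approach the supremum in \eqref{eq:main}.

\end{document}
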